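# On the number of measured routes in the risk-averse distributionally robust shortest path problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a distributionally robust shortest path problem in which the decision-maker learns the distribution of the total cost on selected routes and minimizes the worst-case conditional value at risk. Arc costs are bounded and arbitrarily dependent. We ask how many routes must be measured for the solution to be optimal up to $\varepsilon$ per arc. Over networks with $m$ arcs the worst-case answer is $(\varepsilon m)^{\Theta(1/\varepsilon)}$. On fully-connected layered networks of fixed width it is $m\,2^{\Theta(1/\varepsilon)}$. In particular, linearly many small deviations from one route determine the risk of all routes to a fixed accuracy. The lower bounds hold for every decision rule, even if the distributions of the measured totals and of all single arcs are known exactly. If the routes may be selected sequentially, then on long layered networks a randomized procedure needs only $O(m\log(1/\varepsilon))$ of them.

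**Keywords:** shortest path problem; distributionally robust optimization; conditional value at risk; network tomography; Cramér–Wold theorem

## 1. Introduction

Routing decisions often rest on records of whole trips. The decision-maker knows how long certain routes took, and she must judge routes that nobody has driven.

Ketkov, Prokopyev and Burashnikov [1] propose a *distributionally robust shortest path problem* (DRSPP) designed for incomplete data. Its ambiguity set combines interval probabilities for single arcs with bounds on the expected totals of measured routes. Their experiments use fully-connected layered networks and measure one good route together with some of its competitors. They also point to conditional value at risk (CVaR) as an alternative objective, and to refining the data over several decision epochs.

For the expected cost it is clear what to measure. Expectation is linear, so a basis of at most $m$ routes determines all the others. CVaR also depends on how the arc costs vary together, and neither type of constraint in [1] records this. The natural remedy is to apply the interval probabilities to the route totals, for example by counting how often a trip meets each of several deadlines. This leads to our question: *on how many routes must such data be collected before the distributionally robust solution is nearly optimal?*

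### 1.1. Related literature

Risk-averse versions of DRSPP have been studied with moment information [2] and with Wasserstein balls around complete observations [3]. Ketkov [4] treats Wasserstein models with incomplete data, including observed totals. A recent study of reliable routing [5] assumes that individual arc costs are observed. Bases of routes are a standard tool for learning expected costs from totals [6]. Delay tomography recovers entire distributions, typically by assuming independent arcs [7].

Mathematically, a route total is a one-dimensional projection of the cost vector. Khalfin and Klebanov [8] and Klebanov and Rachev [9] bound the distance between distributions that share finitely many projections. The classical argument takes enough directions to identify all moments up to some order $j$, which for fixed $j$ means order $m^j$ directions in dimension $m$. Recent quantitative Cramér–Wold theorems use all directions [10] or a continuum of them [11]. We are not aware of an earlier bound for our question that improves on moment identification, or of an earlier lower bound of the order proved here.

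### 1.2. Our approach and contribution

The results are organized as follows. The model is defined in Section 2.

- Section 3 adapts moment identification to arbitrary networks. It then shows that $v\,w^{O(1/\varepsilon)}$ routes suffice in a fully-connected network with $v$ layers of width $w$. Thus the accuracy no longer enters the exponent of $v$.
- Section 4 shows that both $m\,2^{\Omega(1/\varepsilon)}$ and $w^{\Omega(1/\varepsilon)}$ routes are necessary. Since the data are exact, the two distributions in the proof must agree exactly on an arbitrary given family of routes.
- Section 5 shows that sequential measurement removes the exponential dependence on $1/\varepsilon$ in long networks.

Several tools are borrowed. The sampling in Section 3 is a form of Maurey's empirical method [12]. Section 4 combines differential operators that annihilate ridge functions [13] with Paturi's theorem [14], used in its dual form as in [15]. Section 5 follows the analysis of block-coordinate and randomized Frank–Wolfe methods [16, 17].

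**Notation.** We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. For a vector $\mathbf x$ indexed by arcs, $\mathbf x(P)=\sum_{a\in P}x_a$. The total variation norm of a signed measure is $\|\sigma\|$. Unless stated otherwise, implicit constants depend only on the risk level $\alpha$.

## 2. Problem formulation

### 2.1. The ambiguity set induced by route totals

Let $G=(N,A)$ have $m$ arcs. A *route* is a simple $s$–$t$ path, and $L$ is the largest number of arcs in a route. We make two assumptions.

**A1.** The cost vector $\mathbf c$ has an unknown distribution $\mathbb Q^0$ on $[0,1]^A$.

**A2.** Measuring a route $P$ reveals the distribution of $\mathbf c(P)$ under $\mathbb Q^0$.

Assumption A2 is the limit of many trips and fine intervals. Remark 2 treats finite data. Joint distributions of different totals are not revealed, since a trip uses only one route.

Fix $\alpha\in(0,1)$ and recall [18] that
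$$\operatorname{CVaR}(X)=\min_{\tau\in\mathbb R}\big\{\tau+\alpha^{-1}\mathbb E(X-\tau)^+\big\}.\tag{1}$$
The *risk* of a route is $\rho_{\mathbb Q}(P)=\operatorname{CVaR}_{\mathbb Q}(\mathbf c(P)/L)$. Its *regret* is $\operatorname{reg}_{\mathbb Q}(P)=\rho_{\mathbb Q}(P)-\min_{P'}\rho_{\mathbb Q}(P')$.

A *plan* is a set $\mathcal F$ of routes chosen in advance. Let $\mathcal Q$ consist of all distributions on $[0,1]^A$ under which $\mathbf c(P)$ has the same distribution as under $\mathbb Q^0$ for each $P\in\mathcal F$. The decision-maker solves
$$\min_P\ \sup_{\mathbb Q\in\mathcal Q}\rho_{\mathbb Q}(P).\tag{F}$$
Let $K(G,\varepsilon)$ be the smallest size of a plan such that, for every $\mathbb Q^0$, every solution of (F) has regret at most $\varepsilon$ under $\mathbb Q^0$.

Our bounds rest on two stronger properties.

A plan is *$\varepsilon$-determining* if $|\rho_{\mathbb Q}(P)-\rho_{\mathbb Q^0}(P)|\le\varepsilon$ for all $\mathbb Q^0$, all $\mathbb Q\in\mathcal Q$ and all routes $P$. Its size bounds $K$ from above, because a solution $\widehat P$ of (F) then satisfies
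$$\rho_{\mathbb Q^0}(\widehat P)\le\sup_{\mathbb Q\in\mathcal Q}\rho_{\mathbb Q}(\widehat P)\le\min_P\rho_{\mathbb Q^0}(P)+\varepsilon.$$

A plan is *$\varepsilon$-blind* if there are distributions $\mathbb Q^+,\mathbb Q^-$ on $[0,1]^A$ that agree on every measured total and on every single arc, while
$$\operatorname{reg}_{\mathbb Q^+}(P)+\operatorname{reg}_{\mathbb Q^-}(P)>2\varepsilon\quad\text{for all routes }P.$$
With such a plan no decision rule guarantees regret $\varepsilon$, even in expectation. Adding the constraints of [1] does not help, since they depend only on the arc marginals.

### 2.2. Layered networks

Let $G_{v,w}$ be the test network of [1]. It has $v$ layers of $w\ge2$ nodes between $s$ and $t$, and all arcs between consecutive layers. A route selects one node from $[w]$ in each layer. Here $L=v+1$ and $(v-1)w^2\le m\le vw^2$.

**Example 1.** In $G_{2,2}$ let two arcs have fair $0$–$1$ costs: the arc from $s$ to node 2, and the arc from node 2 to $t$. All other arcs cost zero. Measure every route except $P=(2,2)$. The data imply $\mathbb E\,\mathbf c(P)=1$, but they do not show whether the two costs are equal or complementary. For $\alpha=1/2$ the CVaR of $\mathbf c(P)$ is $2$ in the first case and $1$ in the second. □

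Fix a base route $P^\circ$. For a route $P$ and $T\subseteq[v]$, let $P^T$ follow $P$ in the layers of $T$ and $P^\circ$ elsewhere. Put $\Delta_T=\mathbf c(P^T)-\mathbf c(P^\circ)$. Each arc involves only two consecutive layers, so
$$\mathbf c(P^T)=\mathbf c(P^\circ)+\sum_{i\in T}\Delta_{\{i\}}+\sum_{\{i,i+1\}\subseteq T}\big(\Delta_{\{i,i+1\}}-\Delta_{\{i\}}-\Delta_{\{i+1\}}\big).\tag{2}$$
Every term of the two sums adds two arc costs and subtracts two. Hence it lies in $[-2,2]$.

## 3. Upper bounds

### 3.1. Arbitrary networks

We use Jackson's theorem [19]: every 1-Lipschitz function on $[0,1]$ is uniformly within $1/j$ of a polynomial of degree at most $j$. The next lemma is a standard consequence.

**Lemma 1.** *Let $X,X'$ take values in $[0,1]$, and suppose that $|\mathbb EX^r-\mathbb EX'^r|\le2\cdot6^r\eta$ for all $r\in[j]$. Then every 1-Lipschitz function $f$ satisfies*
$$|\mathbb Ef(X)-\mathbb Ef(X')|\le2/j+10\cdot27^j\eta.$$
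*The CVaRs of $X$ and $X'$ differ by at most $1/\alpha$ times this bound.*

*Proof.* Assume $f(0)=0$ and let $p$ be its Jackson polynomial. Then $|p|\le2$ on $[0,1]$, so the coefficients of $p$ in the Chebyshev basis $T_i(2x-1)$ are at most $4$ in absolute value.

For $q=\sum_rq_rx^r$ put $|q|_*=\sum_r|q_r|6^r$. This norm is submultiplicative and $|2x-1|_*=13$. The Chebyshev recurrence gives $|T_i(2x-1)|_*\le27^i$, and hence $|p|_*\le5\cdot27^j$. The first claim follows because $|\mathbb Ep(X)-\mathbb Ep(X')|\le2\eta|p|_*$. For the second, take $f(x)=(x-\tau)^+$ in (1). □

The following result is moment identification, adapted to routes.

**Theorem 1.** *Let $j=\lceil2/(\alpha\varepsilon)\rceil$. Every network has an $\varepsilon$-determining plan of size at most $\sum_{r=0}^j\binom mr$.*

*Proof.* Associate with each route $P$ the vector $(\mathbb 1\{S\subseteq P\})_{S\subseteq A,\,|S|\le j}$. Choose routes whose vectors form a basis of the span. For $r\le j$, the difference $\mathbb E_{\mathbb Q}\mathbf c(P)^r-\mathbb E_{\mathbb Q^0}\mathbf c(P)^r$ is a linear function of this vector. If $\mathbb Q\in\mathcal Q$, it vanishes on the basis and therefore on all routes. Apply Lemma 1 with $\eta=0$. □

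### 3.2. Layered networks

In $G_{v,w}$ this basis has at least $\binom vj$ members. We now avoid identifying the moments exactly. We split each moment into local terms and measure only a sample of them.

**Theorem 2.** *Let $j=\lceil4/(\alpha\varepsilon)\rceil$ and let $P^\circ$ be any route of $G_{v,w}$. There is an $\varepsilon$-determining plan of size at most*
$$150\,j^4(27w)^{2j}\,v$$
*in which every route differs from $P^\circ$ in at most $2j$ nodes.*

*Proof.* Form a list $I_1,\dots,I_{3v}$ consisting of $v+1$ copies of the empty set, the $v$ singletons $\{i\}$ and the $v-1$ pairs $\{i,i+1\}$. Assign the arc costs of $P^\circ$ to the empty sets. Then (2) reads
$$\mathbf c(P^T)=\sum_{\iota=1}^{3v}z_\iota\,\mathbb 1\{I_\iota\subseteq T\},\tag{3}$$
where $\mathbf z\in[-2,2]^{3v}$ depends on $P$ and $\mathbf c$, but not on $T$.

Fix $r\in[j]$. The *support* of a tuple $(\iota_1,\dots,\iota_r)\in[3v]^r$ is $I_{\iota_1}\cup\dots\cup I_{\iota_r}$. For a support $S$, let $N_S$ be the number of tuples that have it. Let $F_S(\mathbf z^1,\dots,\mathbf z^r)$ be the average of $z^1_{\iota_1}\cdots z^r_{\iota_r}$ over these tuples. Raising (3) to the power $r$ and applying Möbius inversion gives
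$$F_S(\mathbf z,\dots,\mathbf z)=\frac1{N_S}\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,\mathbf c(P^T)^r.\tag{4}$$

Put $\eta=1/(5j\,27^j)$ and $n=6vj/\eta^2$. Let $S_1,\dots,S_n$ be the supports of independent uniformly random tuples. For fixed $\mathbf z^1,\dots,\mathbf z^r\in[-2,2]^{3v}$, each $F_{S_i}$ lies in $[-2^r,2^r]$. Its expectation is the product of the $r$ coordinate means. By Hoeffding's inequality, $n^{-1}\sum_iF_{S_i}$ differs from this product by more than $2^r\eta$ with probability at most $2e^{-n\eta^2/2}\le2e^{-3vr}$.

The difference is affine in each of the $3vr$ coordinates, so its absolute value is largest at one of the $2^{3vr}$ vertices of the cube. Since $2(2/e)^{3vr}<1$, some choice of $S_1,\dots,S_n$ works for all arguments at once. The mean of $\mathbf z$ in (3) is $\mathbf c(P)/(3v)$. Therefore
$$\Big|\Big(\frac{\mathbf c(P)}L\Big)^r-\Big(\frac{3v}L\Big)^r\frac1n\sum_{i=1}^nF_{S_i}(\mathbf z,\dots,\mathbf z)\Big|\le6^r\eta\tag{5}$$
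for all routes $P$ and all $\mathbf c\in[0,1]^A$.

Make such a choice for each $r\in[j]$. Measure every route that agrees with $P^\circ$ outside one of the chosen sets. There are at most $jnw^{2j}$ such routes, which is the stated bound.

By (4), the second term in (5) has the same expectation under every $\mathbb Q\in\mathcal Q$. Thus Lemma 1 applies to every route, and the risks differ by at most $4/(\alpha j)\le\varepsilon$. □

**Remark 1.** The proof bounds by $4/j$ the Kantorovich distance between any two admissible distributions of $\mathbf c(P)/L$. The same plan therefore serves every criterion that is Lipschitz in this distance. Known supports $[l_a,u_a]$ with $u_a-l_a\le1$ are handled by subtracting $\mathbf l(P)$ from each total. □

**Remark 2.** Finitely many interval constraints suffice. Suppose that for $P\in\mathcal F$ and $i\in[J]$ the probability $\mathbb Q\{\mathbf c(P)\le iL/J\}$ is confined to an interval of length $1/J$ containing its true value. Rounding up to this grid shows that the $r$-th moment of a normalized measured total is determined within $(r+1)/J$.

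By (4), these moments enter (5) with coefficients of total absolute value at most $(12v)^r$. Hence $J\ge(j+1)(2v)^j/\eta$ gives accuracy $2\varepsilon$. The Hoeffding construction of [1] supplies such intervals with confidence $1-\eta_0$ from $O(J^2\log(J|\mathcal F|/\eta_0))$ trips per route. The saving in Theorem 2 is thus in distinct routes, and our bound on trips remains large. □

## 4. Lower bounds

Throughout this section the network is $G_{v,w}$, the route $P^\circ$ uses node 1 in every layer, and $\mathcal F$ is a plan of size $k$.

### 4.1. From invisible measures to regret

Consider finite signed measures $\sigma$ on
$$\{\mathbf x\in[-1,1]^A:\ x_a=0\text{ for all }a\in P^\circ\}.$$
Call $\sigma$ *invisible* if its image under $\mathbf x\mapsto\mathbf x(P)$ is zero whenever $P$ is a measured route or a single arc. In particular, its total mass is zero.

**Lemma 2.** *Let $\kappa=\min\{\alpha,1-\alpha\}/5$. Suppose that $\sigma$ is invisible, that $\|\sigma\|\le2$, and that $\int\mathbf x(P^*)^+d\sigma\ge\delta L>0$ for some route $P^*$. Then $\mathcal F$ is $\varepsilon$-blind for every $\varepsilon<\kappa\delta/(24\alpha)$.*

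*Proof.* Add equal atoms at $\mathbf 0$ to the positive and negative parts of $\sigma$. This gives probability measures $\mu^\pm$ with $\mu^+-\mu^-=\sigma$.

Let $\mathbf e$ be the incidence vector of $P^*\setminus P^\circ$, and define
$$Z=\mathbf x(P^*)/\mathbf e(P^*)\in[-1,1],\qquad \mathbf x'=\mathbf x-Z\mathbf e.$$
Then $\mathbf x'(P^*)=\mathbf x'(P^\circ)=0$. The numbers $b_\pm=\mathbb E_{\mu^\pm}Z^+$ satisfy $(b_+-b_-)\,\mathbf e(P^*)\ge\delta L$.

Let $\mu'$ be the distribution of $\mathbf x'$ multiplied by an independent fair sign, where $\mathbf x\sim(\mu^++\mu^-)/2$. This component will prevent any other route from doing well under both distributions. Let
$$\mathbf y\sim\kappa\mu^\pm+4\kappa\mu'+(1-5\kappa)\delta_{\mathbf 0},$$
where $\delta_{\mathbf 0}$ is the unit mass at the origin. Define $\mathbb Q^\pm$ as the distribution of
$$\mathbf c=\tfrac12\mathbf 1+\tfrac16\Big(\mathbf y-\frac{\kappa(b_++b_-)}{2\alpha}\,\mathbf e\Big)\in[0,1]^A.$$
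By invisibility, $\mathbb Q^+$ and $\mathbb Q^-$ agree on the measured totals and on single arcs.

For any route $P$, the variable $\mathbf y(P)$ is nonzero with probability at most $\min\{\alpha,1-\alpha\}$. Hence $\tau=0$ is optimal in (1), and $\operatorname{CVaR}(\mathbf y(P))=\alpha^{-1}\mathbb E\,\mathbf y(P)^+$. Moreover,
$$\mathbf x(P)^+\ge\mathbf e(P)Z^+-|\mathbf x'(P)|,\qquad 4\,\mathbb E_{\mu'}\mathbf y(P)^+\ge\mathbb E_{\mu^\pm}|\mathbf x'(P)|.$$
Thus $\mathbb E\,\mathbf y(P)^+\ge\kappa b_\pm\mathbf e(P)$. With $g=\kappa(b_+-b_-)/(12\alpha L)$ we obtain
$$\rho_{\mathbb Q^\pm}(P)\ge\tfrac12\pm g\,\mathbf e(P),$$
with equality for $P^\circ$ and $P^*$.

Compare $P$ with $P^\circ$ under $\mathbb Q^+$ and with $P^*$ under $\mathbb Q^-$. The two regrets sum to at least $g\,\mathbf e(P^*)\ge\kappa\delta/(12\alpha)$. □

### 4.2. Construction of an invisible measure

For odd $B$ and $\mathbf z\in\{-1,1\}^B$, let $\operatorname{Maj}(\mathbf z)=\mathbb 1\{\sum_bz_b>0\}$. By Paturi's theorem [14], there is an absolute constant $\gamma\in(0,1)$ such that every polynomial within $1/3$ of $\operatorname{Maj}$ on $\{-1,1\}^B$ has degree at least $\gamma B$. Linear programming duality then yields a real function $\omega$ on $\{-1,1\}^B$ with
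$$\sum_{\mathbf z}|\omega(\mathbf z)|=1,\qquad\sum_{\mathbf z}\omega(\mathbf z)\operatorname{Maj}(\mathbf z)\ge\tfrac13,\qquad\widehat\omega(S)=0\ \text{ for }|S|<\gamma B,\tag{6}$$
where $\widehat\omega(S)=\sum_{\mathbf z}\omega(\mathbf z)\prod_{b\in S}z_b\in[-1,1]$. In the rest of this section, $S$ ranges over the subsets of $[B]$ with $|S|\ge\gamma B$.

Fix an integer $h$ with $(h/2)^{\gamma/2}\ge600$, and suppose $v\ge4Bh$. We divide the network into two parts.

*The head.* Put $d=\lfloor v/4\rfloor$. Let $H$ consist of the arcs from layer $2i-1$ to layer $2i$, for $i\in[d]$, except those of $P^\circ$. Then $D:=|H|=d(w^2-1)\ge m/11$. Vectors on $H$ are extended by zero to $A$.

Call $\mathbf x\in[-1,1]^H$ *large* if $\mathbf x(P)\ge d/4$ for some route $P$. If at least half of the entries of $\mathbf x$ are $\pm1$, then at least $d/2$ of the pairs of layers contain such an entry. A route can choose its arcs in these pairs independently, so $\mathbf x$ or $-\mathbf x$ is large.

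*The lanes.* Put $\ell=\lfloor v/(4Bh)\rfloor$, so that $L/(16Bh)\le\ell\le d$. The remaining layers contain $Bh$ disjoint windows of $\ell+1$ consecutive layers. A *lane* consists of the $\ell$ arcs that cross a window through nodes with one fixed label from $\{2,\dots,w\}$. Divide the windows into $B$ groups of $h$. Each group has $M=h(w-1)\ge hw/2$ lanes.

Let $\boldsymbol\chi_{b,u}$ be the incidence vector of lane $u\in[M]$ in group $b$. For $\mathbf u\in[M]^S$ or $\mathbf u\in[M]^B$, put
$$f^S_{\mathbf u}(P)=\prod_{b\in S}\boldsymbol\chi_{b,u_b}(P).$$

We place the signed measure $\omega$ on one *hidden* lane per group. The next lemma cancels its effect on the measured routes, provided that certain polynomial identities hold on those routes.

**Lemma 3.** *Let $\theta\in(0,1]$ and $\mathbf u^*\in[M]^B$. Let $\mathbf x_1,\dots,\mathbf x_R\in[-1,1]^H$, with $\mathbf x_1$ large. Suppose that real numbers $q^S_{\nu,\mathbf u}$ satisfy*
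$$\mathbf x_1(P)f^S_{\mathbf u^*}(P)=\sum_{\nu\in[R]}\sum_{\mathbf u\in[M]^S}q^S_{\nu,\mathbf u}\,\mathbf x_\nu(P)f^S_{\mathbf u}(P)\tag{7}$$
*for all $S$ and all $P\in\mathcal F$. For $T\subseteq S$, let $\mathbf q^{S,T}_\nu$ be the vector of those $q^S_{\nu,\mathbf u}$ with $\{b\in S:u_b\ne u_b^*\}=T$. Suppose also that*
$$\Gamma:=R\sum_{S}\sum_{\nu\in[R]}\sum_{T\subseteq S}(\pi\theta)^{|T|}\|\mathbf q_\nu^{S,T}\|_2\le100^{-B}.\tag{8}$$
*Then the hypothesis of Lemma 2 holds with $\delta=\theta/(768Bh)$.*

*Proof.* We construct a measure on the parameters $(\boldsymbol\xi,\boldsymbol\zeta)$ of
$$\mathbf x=\sum_\nu\xi_\nu\mathbf x_\nu+\sum_{b,u}\zeta_{b,u}\boldsymbol\chi_{b,u}.$$
Put $\lambda=\theta\ell/(2d)\le1/2$. Let $\Psi_S$ be the product of the following probability distributions:

- $\xi_1$ is uniform on $[-\lambda,\lambda]$, and each other $\xi_\nu$ is uniform on $[-\lambda/R,\lambda/R]$;
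- the hidden coordinate $\zeta_{b,u_b^*}$ is uniform on $[-\theta,\theta]$ if $b\in S$, and uniform on $\{-\theta,\theta\}$ otherwise;
- every other $\zeta_{b,u}$ has density $\psi(\zeta)=\cos^2(\pi\zeta/2)$ on $[-1,1]$.

On the support of $\Psi_S$, the vector $\mathbf x$ lies in $[-1,1]^A$ and vanishes on $P^\circ$.

Write $\mathsf D_\nu=-\partial/\partial\xi_\nu$ and $\mathsf D^S_{\mathbf u}=\prod_{b\in S}(-\partial/\partial\zeta_{b,u_b})$, with derivatives in the sense of distributions. Define
$$\sigma_0=\sum_S\widehat\omega(S)\lambda\theta^{|S|}\,\mathsf D_1\mathsf D^S_{\mathbf u^*}\Psi_S,\qquad\sigma_1=\sum_S\widehat\omega(S)\lambda\theta^{|S|}\sum_{\nu,\mathbf u}q^S_{\nu,\mathbf u}\,\mathsf D_\nu\mathsf D^S_{\mathbf u}\Psi_S.$$
No coordinate is differentiated twice, and no two-point coordinate is differentiated. Hence both are finite signed measures. Let $\sigma$ be the image of $\sigma_0-\sigma_1$ under $(\boldsymbol\xi,\boldsymbol\zeta)\mapsto\mathbf x$.

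*Invisibility.* For smooth $\phi$ and any arc set $P$,
$$\int\phi(\mathbf x(P))\,d(\mathsf D_\nu\mathsf D_{\mathbf u}^S\Psi_S)=\mathbf x_\nu(P)f_{\mathbf u}^S(P)\int\phi^{(|S|+1)}(\mathbf x(P))\,d\Psi_S.$$
The last integral does not depend on $\nu$ or $\mathbf u$. For $P\in\mathcal F$, identity (7) therefore cancels the terms for each $S$. For a single arc every term vanishes, because no arc lies in both the head and a lane.

*Norm.* The operator $-\theta\,\partial$ turns the uniform distribution on $[-\theta,\theta]$ into masses $\pm1/2$ at $\pm\theta$. Consequently, $\sigma_0$ is a product of three factors:

- masses $\pm1/2$ at $\xi_1=\pm\lambda$;
- mass $2^{-B}\sum_S\widehat\omega(S)\prod_{b\in S}z_b=\omega(\mathbf z)$ at the hidden coordinates $\theta\mathbf z$;
- the probability distribution of the remaining coordinates.

Thus $\|\sigma_0\|=1$.

To bound $\sigma_1$, collect the terms with given $S$, $\nu$ and $T$. The operator $\lambda\mathsf D_\nu$ contributes norm at most $R$. Each hidden coordinate in $S\setminus T$, together with its factor $\theta$, contributes norm $1$. A factor $\theta^{|T|}$ remains. The density of the non-hidden coordinates is multiplied by
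$$\sum_{\mathbf u}q^S_{\nu,\mathbf u}\prod_{b\in T}\pi\tan(\pi\zeta_{b,u_b}/2),$$
where the sum is over the entries of $\mathbf q_\nu^{S,T}$. Under $\psi$, each factor $\pi\tan(\pi\zeta/2)$ has mean $0$ and variance $\pi^2$. Distinct products are therefore orthogonal. The $L_1$ norm of the sum is at most its $L_2$ norm, which equals $\pi^{|T|}\|\mathbf q_\nu^{S,T}\|_2$. Hence $\|\sigma_1\|\le\Gamma$ and $\|\sigma\|\le2$.

*Effect on one route.* Let $P^*$ satisfy $\mathbf x_1(P^*)\ge d/4$ in the head, follow the $B$ hidden lanes, and use node 1 elsewhere. It meets no other lane. Thus
$$\mathbf x(P^*)=Y+\ell\sum_b\zeta_{b,u_b^*},\qquad Y=\sum_\nu\xi_\nu\mathbf x_\nu(P^*),\qquad|Y|\le2\lambda d=\theta\ell.$$
Since $B$ is odd, on the support of $\sigma_0$ we have
$$\mathbf x(P^*)^+=\operatorname{Maj}(\mathbf z)\Big(Y+\theta\ell\sum_bz_b\Big).$$
Only the term containing $\xi_1$ survives integration. By (6),
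$$\int\mathbf x(P^*)^+d\sigma_0=\lambda\,\mathbf x_1(P^*)\sum_{\mathbf z}\omega(\mathbf z)\operatorname{Maj}(\mathbf z)\ge\frac{\theta\ell}{24}.$$
On the support of $\sigma_1$ we have $|\mathbf x(P^*)|\le2B\theta\ell$. Its contribution is at most $2B\theta\ell\,\Gamma\le\theta\ell/48$ in absolute value. Hence $\int\mathbf x(P^*)^+d\sigma\ge\theta\ell/48\ge\delta L$. □

### 4.3. The number of routes

It remains to find the identities (7). We do this in two ways, one using the width of the network and one using its length.

**Theorem 3.** *There are $\varepsilon_0,\gamma_0>0$, depending only on $\alpha$, with the following property. If $\varepsilon\le\varepsilon_0$ and $v\ge1/\varepsilon$, then every plan in $G_{v,w}$ of size at most*
$$\max\big\{m\,2^{\gamma_0/\varepsilon},\ w^{\gamma_0/\varepsilon}\big\}$$
*is $\varepsilon$-blind.*

*Proof.* Define $\theta_0$ by $(\pi\theta_0)^{\gamma/2}=1/3200$, and put $C_0=\kappa\theta_0/(24\cdot768\,\alpha h)$. Let $B$ be the largest odd integer strictly below $C_0/\varepsilon$. For small $\varepsilon$ we have $B\ge C_0/(2\varepsilon)$ and $4Bh\le1/\varepsilon\le v$. By Lemmas 2 and 3, it suffices to satisfy (7) and (8) with some $\theta\in[\theta_0,1]$.

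*Case 1: $k\le w^{\gamma B}$.* Take $R=1$ and $\theta=1$, and let $\mathbf x_1$ be the all-ones vector on $H$. Let $\Pi_S$ be the orthogonal projection of $\mathbb R^{[M]^S}$ onto the span of the $k$ vectors $(f^S_{\mathbf u}(P))_{\mathbf u}$, $P\in\mathcal F$. Let $\mathbf q^S$ be the image under $\Pi_S$ of the unit vector indexed by $\mathbf u^*|_S$. Then (7) holds.

For a uniformly random $\mathbf u^*$,
$$\mathbb E\|\mathbf q^S\|_2^2=\frac{\operatorname{tr}\Pi_S}{M^{|S|}}\le(h/2)^{-\gamma B}\le600^{-2B}.$$
Therefore
$$\mathbb E\,\Gamma\le\sum_S(1+\pi)^{|S|}\,600^{-B}\le\Big(\frac{2+\pi}{600}\Big)^B\le100^{-B},$$
and some $\mathbf u^*$ satisfies (8).

*Case 2: $k\le2^{B-1}D$.* Take $R=4^B$ and $\theta=\theta_0$. Choose $\mathbf u^1,\dots,\mathbf u^R\in[M]^B$ so that any two agree in at most $\gamma B/2$ positions. A greedy choice succeeds, because each word excludes at most a fraction $2^BM^{-\gamma B/2}\le300^{-B}$ of all words.

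Consider the homogeneous linear system
$$\sum_{\nu=1}^R\mathbf x_\nu(P)f^S_{\mathbf u^\nu}(P)=0\qquad\text{for all }S\text{ and all }P\in\mathcal F.$$
Its unknowns are the $RD$ entries of $\mathbf x_1,\dots,\mathbf x_R$, and it has at most $2^Bk\le RD/2$ equations. A vertex of its solution set within $[-1,1]^{RD}$ has at least $RD/2$ entries equal to $\pm1$. After renumbering, and possibly negating the solution, $\mathbf x_1$ is large.

Put $\mathbf u^*=\mathbf u^1$. Set $q^S_{\nu,\mathbf u}=-1$ if $\nu\ge2$ and $\mathbf u=\mathbf u^\nu|_S$, and set all other coefficients to zero. Then (7) holds. Every nonzero coefficient has $|T|\ge|S|-\gamma B/2\ge\gamma B/2$. Hence
$$\Gamma\le2^BR^2(\pi\theta_0)^{\gamma B/2}=100^{-B}.$$

Since $D\ge m/11$ and $B\ge C_0/(2\varepsilon)$, the two cases cover all stated plan sizes when $\varepsilon_0$ and $\gamma_0$ are small enough. □

Together with Section 3, this answers the question of the introduction.

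**Corollary 1.** *Let $\varepsilon\le\varepsilon_0$.*

*(i) For fixed $w$ and all $v\ge1/\varepsilon$, we have $K(G_{v,w},\varepsilon)=m\,2^{\Theta(1/\varepsilon)}$. Here the constants may also depend on $w$.*

*(ii) For all $w\ge2$ and $v\ge1/\varepsilon$, we have $\log K(G_{v,w},\varepsilon)=\Theta(\log v+\varepsilon^{-1}\log w)$.*

*(iii) For $m\ge64/(\alpha\varepsilon)$, the maximum of $K(G,\varepsilon)$ over networks with at most $m$ arcs is $(\varepsilon m)^{\Theta(1/\varepsilon)}$.*

*Proof.* Parts (i) and (ii) follow from Theorems 2 and 3. For (iii), Theorem 1 gives the upper bound $(em/j)^j$. For the lower bound, apply Theorem 3 with $v=\lceil1/\varepsilon\rceil$ and $w=\lfloor\sqrt{m/v}\rfloor\ge(\varepsilon m)^{1/4}$. □

## 5. Sequential measurement

We now let the choice of routes depend on earlier measurements, as suggested in [1]. The procedure below also measures small deviations from a base route, but it moves the base route after each epoch.

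**Theorem 4.** *Let $\varepsilon\le1/2$, $B=\lceil328/(\alpha\varepsilon)^2\rceil$ and $v\ge8B/\varepsilon$. In $G_{v,w}$ the following hold for every $\mathbb Q^0$.*

*(i) A randomized sequential procedure measures $O(m\log(1/\varepsilon))$ routes, after which any solution of (F) has expected regret at most $\varepsilon$.*

*(ii) A deterministic sequential procedure measures $O(m\varepsilon^{-2}\log(1/\varepsilon))$ routes, after which any solution of (F) has regret at most $\varepsilon$.*

*Proof.* The true risk of a solution of (F) is at most the risk of any measured route. It therefore suffices to find and measure one good route.

*Smoothing.* Put $\beta=\alpha\varepsilon/2$. Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(x)=\min\{x^+/\beta,1\}$. With expectations under $\mathbb Q^0$, let
$$\Phi(P)=\min_\tau\big\{\tau+\alpha^{-1}\mathbb E\,\varphi(\mathbf c(P)/L-\tau)\big\}.$$
Measuring $P$ reveals $\Phi(P)$. Since $0\le x^+-\varphi(x)\le\beta/2$, we have $0\le\rho_{\mathbb Q^0}(P)-\Phi(P)\le\varepsilon/4$.

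Fix the current route $P$ and a minimizer $\tau_P$. The variable $W=\alpha^{-1}\varphi'(\mathbf c(P)/L-\tau_P)$ is nonnegative, and optimality gives $\mathbb EW=1$. Put $g_a=\mathbb E[Wc_a]/L\in[0,1/L]$. For every route $P'$,
$$0\le\Phi(P')-\Phi(P)-\big(\mathbf g(P')-\mathbf g(P)\big)\le\frac{|P'\setminus P|^2}{2\alpha\beta L^2}.\tag{9}$$
The left inequality follows from the tangent bound for the convex function $\varphi$, in which the terms involving $\tau$ cancel because $\mathbb EW=1$. For the right inequality, use $\tau_P$ in the definition of $\Phi(P')$ and the fact that $\varphi'$ is $1/\beta$-Lipschitz.

*Improving a segment.* Divide the layers into $B$ consecutive segments, each of size between $2$ and $2v/B$. To improve a segment $I$, measure all routes that agree with $P$ outside two consecutive layers of $I$. There are at most $2vw^2/B$ of them.

Let $P'$ agree with $P$ outside $I$. Apply (2) to $\mathbf g$, with base route $P$. After collecting terms, $\mathbf g(P')-\mathbf g(P)$ is the sum of the $\Delta_{\{i,i+1\}}$ within $I$, minus the $\Delta_{\{i\}}$ for the interior layers of $I$. There are at most $4L/B$ terms. By (9), each is within $9/(2\alpha\beta L^2)$ of a measured difference of $\Phi$. We thus obtain an estimate of $\mathbf g(P')-\mathbf g(P)$ with error at most $18/(\alpha\beta BL)\le18/(\alpha\beta B^2)$.

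Let $P_I$ minimize this estimate. Finding it is a shortest path computation. Let $P^*$ minimize $\Phi$, and let $P_I^*$ follow $P^*$ in $I$ and $P$ elsewhere. Since $|P_I\setminus P|\le3L/B$, inequality (9) gives
$$\Phi(P_I)-\Phi(P)\le\mathbf g(P_I^*)-\mathbf g(P)+\frac{41}{\alpha\beta B^2}.$$

*Progress.* Write $\operatorname{gap}(P)=\Phi(P)-\Phi(P^*)$. By (9), $\operatorname{gap}(P)\le\mathbf g(P)-\mathbf g(P^*)\le1$. In (2) applied to $\mathbf g$, each pair of layers that crosses a segment boundary contributes at most $2/L$ in absolute value. Hence
$$\sum_I\big(\mathbf g(P_I^*)-\mathbf g(P)\big)\le-\operatorname{gap}(P)+\frac{2B}L.$$
Both $2B/L$ and $41/(\alpha\beta B)$ are at most $\varepsilon/4$. It follows that
$$\frac1B\sum_I\operatorname{gap}(P_I)\le\Big(1-\frac1B\Big)\operatorname{gap}(P)+\frac{\varepsilon}{2B}.\tag{10}$$

For (i), improve one uniformly random segment in each epoch. For (ii), compute and measure all $B$ routes $P_I$, and keep one with the smallest $\Phi$.

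Start from any route and run $\lceil B\ln(4/\varepsilon)\rceil$ epochs. By (10), the final gap is at most $3\varepsilon/4$, in expectation for (i). The regret is then at most $\varepsilon$, and we measure the final route. An epoch uses $O(m/B)$ routes in (i) and $O(m)$ routes in (ii), which gives the stated totals. □

## 6. Conclusion

We asked how many routes must be measured when the route totals of [1] are used to control risk. On fully-connected layered networks of fixed width, a plan chosen in advance needs $m\,2^{\Theta(1/\varepsilon)}$ routes. The dependence on the network size is linear, as it is for expected costs. The exponential dependence on accuracy remains even when every arc marginal is known, but sequential measurement removes it once the network has $\Omega(\varepsilon^{-3})$ layers. Over arbitrary networks, moment identification is optimal up to the constant in the exponent.

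These results concern information. We do not claim that (F) is computationally tractable, and our constants are far from practical. The lower bounds apply to a single plan that must work for every distribution, and they do not address the expected regret of a randomly drawn plan.

Two questions remain. When both $v$ and $w$ grow, we determine the order of $\log K$, but we do not know whether $K\ge v\,w^{\Omega(1/\varepsilon)}$. We also do not know whether Theorem 2 extends to layered networks with missing arcs.
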